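# Risk-Limiting Dynamic Contracts with Bounded Memory: A Sharp Trade-off Between Risk Sharing and Controller Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a risk-limiting contract, a risk-sensitive load-serving entity controls the loads of $n$ customers and transfers risk to them up to prescribed variance limits. When all loads face a common noise, such as the electricity price, the state of the exact dynamic program grows with $n$. We determine how much state a near-optimal controller needs. We consider heterogeneous discrete-time Markov loads with finitely many actions and total surplus bounded by one per customer. Controllers may randomize privately, and compensation may depend on the aggregate surplus. If each customer accepts variance $S\in(0,1]$, then decentralized controllers that each simulate
$$m=O\big(\varepsilon^{-2}\log(1+\varepsilon/S)\big)$$
randomly chosen loads come within $\varepsilon$ per customer of the centralized optimum whenever $n\ge m$. All mean and variance constraints are met, and $m$ is independent of $n$, the horizon, the state spaces and the entity's risk aversion. For small $\varepsilon$ and $S\le1/16$, this order is optimal: there are two-state loads for which that many bits of memory are necessary. When $S=0$, constant accuracy can require $\Omega(n)$ bits. We also prove a bound under a fourth-moment assumption, which covers the continuous-time model of Yang, Callaway and Tomlin with uniformly bounded customer data.

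## I. Introduction

A load-serving entity that balances its customers' demand in the real-time market is exposed to volatile prices. It can reduce this exposure by operating their flexible loads and by passing some risk to them through compensation. Yang, Callaway and Tomlin [1] combined these two instruments in *risk-limiting dynamic contracts*. The entity maximizes a risk-sensitive criterion, while each customer's payoff has a guaranteed mean and a capped variance.

The main obstacle to designing such contracts is size. The exact method in [1] has a state of dimension $3n+1$, and the intended populations have $10^3$ to $10^5$ customers. That paper therefore designs each contract separately. This is exact without price noise. With price noise, its guarantee is a ratio computed after the fact. Common risk couples the loads, because the best hedge by one load depends on the exposure of all the others. The question is how much of that exposure a controller must track.

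Related work treats the coupling in several ways. Demand-response contracts under moral hazard have been solved for one consumer [2] and for a mean field of identical consumers [3]. For independent noises, deterministic prices give a near-optimal decomposition [4]. With a shared signal, the Lagrangian method of Brown and Zhang [5] uses multipliers indexed by the signal's history. Dual approximate dynamic programming [6] replaces that history by a variable chosen by the user. Mean-field formulations [7], [8] take a probability measure as the state.

Closest to our setting are the population-sampling controllers of Bayraktar, Bäuerle and Kara [9] and of Anand, Karmarkar and Qu [10]. The latter lose $\tilde O(k^{-1/2})$ by observing $k$ agents. These works allow interacting dynamics, but treat expected discounted rewards and agents with a common model. Closest to our method are the dimension-free Frank–Wolfe bounds of Bonnans et al. [11] and the sampled dual method of Dubois-Taine et al. [12]. They count calls to a single-agent solver, without bounding the state that the solver needs. Moreover, the entity's risk aversion toward the *average* payoff grows linearly in $n$, so its objective is not uniformly smooth.

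In this paper, we show that the customers' variance limits determine the necessary memory. Let $\sqrt S$ be the average standard deviation that they accept, and let $\varepsilon$ be the permitted loss per customer. For surpluses bounded by one and large populations, it suffices for each controller to simulate
$$O\big(\varepsilon^{-2}\log(1+\varepsilon/S)\big)\tag{1}$$
loads (Theorem 1). No convexity, continuity or similarity of the loads is assumed. For two-state loads, small $\varepsilon$ and $S\le1/16$, the same number of bits is necessary in the worst case (Theorem 2). The requirement is thus of order $1/(\varepsilon S)$ when $S\ge\varepsilon$, and it grows only logarithmically as $S$ decreases further. At $S=0$ it can be linear in $n$ (Theorem 3).

The upper bound rests on the fact that variance-limited risk sharing replaces the entity's utility by one whose curvature is controlled by $\varepsilon^{-1}\log(1+\varepsilon/S)$. We then build a short sequence of simulated loads, each responding to the marginal utility of its predecessors. The analysis adapts the Frank–Wolfe recursion [13] and its online versions [14]. It also uses a cash shift in the spirit of boosting potentials [15] and the certainty-equivalent representation in [16]. The lower bound combines block fingerprinting [17], majority random access codes [18] and the information argument for such codes [19].

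Our contracts differ from those of [1] in two ways. Controllers may randomize, and compensation uses one population-wide number that the entity knows at settlement. Our benchmark is correspondingly stronger, since it allows fully centralized control and compensation. The lower bounds use loads that respond to the common noise, and we do not claim them for the particular thermostat model of [1].

Section II presents the model, and Section III treats compensation. Section IV constructs the contracts and proves the lower bounds. Section V returns to continuous time.

## II. The Setting

### A. Common Noise and Customers' Loads

There are stages $t=0,\dots,T-1$. A common state $w_t$ and the load states $x_t^i$ start from given values and evolve as
$$w_{t+1}=f_0(t,w_t,\omega_t^0),\qquad x_{t+1}^i=f_i(t,w_t,x_t^i,u_t^i,\omega_t^0,\omega_t^i).$$
Here $\omega_t^0$ is a common shock, $\omega_t^i$ is a private shock, and $u_t^i$ belongs to a finite set $\mathcal U^i$. Customer $i$ also has a uniform random seed $\xi^i$. All shocks and seeds are independent, all spaces are standard Borel, and all maps are Borel.

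A control is *admissible* if each $u_t^i$ is a function of all the seeds and all the shocks before stage $t$. We write $\mathcal G$ for the $\sigma$-field generated by the common shocks.

### B. Payoff Functions

With end-time compensation $C^i$, the payoffs of the entity and of customer $i$ are
$$J^P=\sum_{i=1}^n\Big(\sum_t r_i^P-C^i\Big),\qquad J_i^A=\sum_t r_i^A+C^i,$$
where $r_i^P$ and $r_i^A$ have the same arguments as $f_i$. Define the stage, total and average *surplus* by
$$R_i:=r_i^P+r_i^A,\qquad X_i:=\sum_tR_i,\qquad X=X[u]:=\frac1n\sum_iX_i.$$
Stage surpluses are assumed square integrable under every admissible control. After a choice of monetary unit, we assume one of the following for all $i$ and all admissible controls:

- **(B)** $|X_i|\le1$ almost surely;
- **(M)** $\mathbb E[X_i^4]\le1$.

### C. Risk-Limiting Dynamic Contracts

Given $\theta>0$, participation payoffs $b_i$ and risk shares $S_i\ge0$, the design problem is
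$$\sup_{C,u}\ -\frac1\theta\log\mathbb E\big[e^{-\theta J^P}\big]\quad\text{subject to}\quad\mathbb E[J_i^A]\ge b_i,\quad\operatorname{Var}[J_i^A]\le S_i.\tag{2}$$
The control is admissible, and the compensation may depend on all shocks and seeds. Expectations include the seeds. A feasible contract is *$\varepsilon$-optimal* if its objective is within $n\varepsilon$ of this supremum.

The *aggregate risk share* is
$$S:=\Big(\frac1n\sum_i\sqrt{S_i}\Big)^2.$$
If $S\ge1$, the customers can absorb all the risk, and each load simply maximizes its expected surplus. We therefore take $S\le1$.

### D. Decentralized Controllers

A *decentralized controller* keeps a register $z_t^i$ with a fixed initial value. It chooses $u_t^i$ as a function of $(t,\xi^i,w_t,x_t^i,z_t^i)$. It then computes $z_{t+1}^i$ from these variables and $(\omega_t^0,\omega_t^i)$. It has *$M$ bits* if $z_t^i\in\{0,1\}^M$ for $t<T$.

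We say that the loads have *$K$ states* if, for every $i$ and $t<T$, the pair formed by $x_t^i$ and the surplus accumulated before stage $t$ can take at most $K$ values.

## III. Risk-Limiting Compensation

We first eliminate the individual constraints. Define
$$U(P):=-\frac1{n\theta}\log\mathbb E[e^{-n\theta P}],\qquad\Phi(X):=\sup\{U(X-Y):\mathbb E[Y]=0,\ \mathbb E[Y^2]\le S\}.$$

**Lemma 1.** *For fixed $u$, the supremum in (2) over $C$ is $n\Phi(X[u])-\sum_ib_i$. Any $Y$ allowed in the definition of $\Phi$ is implemented by*
$$C^i=b_i-\sum_tr_i^A+\sqrt{S_i/S}\;Y,\tag{3}$$
*where the last term is zero if $S=0$.*

*Proof.* Given a feasible $C$, put $Y=\frac1n\sum_i(J_i^A-\mathbb E[J_i^A])$. Minkowski's inequality gives $\mathbb E[Y^2]\le S$, and
$$J^P=\sum_i(X_i-J_i^A)\le n(X-Y)-\sum_ib_i.$$
Conversely, (3) is feasible and makes this an equality. ∎

It remains to approach $V:=\sup_u\Phi(X[u])$. Jensen's inequality gives $V\le1$. Until Section IV-C, we assume $S>0$ and fix $\varepsilon\in(0,1]$.

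Let $\varphi(x):=(1-e^{-n\theta x})/(n\theta)$. For $\alpha>0$, define
$$\psi_\alpha(x):=\max_{y\in\mathbb R}\{\varphi(x-y)+y-\alpha y^2\},\qquad L_\alpha(X,c):=\mathbb E[\psi_\alpha(X-c)]+\alpha S.$$
The maximizer $y_\alpha(x)$ solves $e^{-n\theta(x-y)}=1-2\alpha y$. Hence $y_\alpha(0)=0$, and implicit differentiation gives $0<y_\alpha'<1$. Therefore
$$\psi_\alpha'=1-2\alpha y_\alpha>0,\qquad-2\alpha\le\psi_\alpha''\le0.\tag{4}$$
Also, $\psi_\alpha$ is bounded above, and $\psi_\alpha(x)$ is convex and nonincreasing in $\alpha$.

The parameter $\alpha$ is a price of variance, and finitely many prices suffice. Set $\tau:=1$ under (B) and $\tau:=\sqrt{2/S}$ under (M), and let
$$\alpha_j:=j\varepsilon/S,\qquad j=1,\dots,N:=\lceil2(\tau+2)/\varepsilon\rceil.$$
Then $\alpha_N\le7/S$ under (B) and $\alpha_N\le8S^{-3/2}$ under (M).

**Lemma 2.** *Let $X$ satisfy the bound in (B) or (M), respectively. Let $c\le1$ and $\delta\ge0$.*

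1. *If $\Phi(X)>c$, then $L_\alpha(X,c)\ge0$ for every $\alpha>0$.*
2. *If $L_{\alpha_j}(X,c)\ge-\delta$ for $j=1,\dots,N$, then some function $Y$ of $X$ has mean zero, variance at most $S$, and $U(X-Y)\ge c-\delta-\varepsilon$.*

*Proof.* For the first claim, choose an allowed $Y$ with $U(X-Y)\ge c$, so that $\mathbb E[\varphi(X-c-Y)]\ge0$. Substitute $y=Y$ in the definition of $\psi_\alpha(X-c)$ and take expectations.

For the second claim, consider the concave functional $H(Y):=\mathbb E[\varphi(X-c-Y)+Y]$. The inequality $-\log z\ge1-z$ gives
$$U(X-Y+\mathbb E[Y])\ge c+H(Y).\tag{5}$$
For $j\ge1$, let $Y_j:=y_{\alpha_j}(X-c)$, $H_j:=H(Y_j)$ and $v_j:=\mathbb E[Y_j^2]$. Then
$$H_j+\alpha_j(S-v_j)=L_{\alpha_j}(X,c)\ge-\delta.$$
Also let $Y_0:=\min\{X,-\tau\}-c$. Since $X-c-Y_0\ge0$,
$$H(Y_0)\ge-\tau-2=:H_0,\qquad\operatorname{Var}[Y_0]\le\mathbb E[X^2\mathbf 1_{|X|>\tau}]\le S/2=:v_0.$$

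Over probability vectors $(a_0,\dots,a_N)$, linear programming duality gives
$$\max\Big\{\sum_ja_jH_j:\sum_ja_jv_j\le S\Big\}=\min_{\alpha\ge0}\max_j\{H_j+\alpha(S-v_j)\}.\tag{6}$$
If $\alpha_j-\varepsilon/S\le\alpha\le\alpha_j$, the $j$th term on the right is at least $-\delta-\varepsilon$. If $\alpha\ge\alpha_N$, the term $j=0$ is nonnegative. The common value in (6) is thus at least $-\delta-\varepsilon$.

For an optimal $a$, the variable $\sum_ja_jY_j$ has variance at most $S$ by convexity. Center it, and apply (5) and the concavity of $H$. ∎

The variable $Y_0$ also shows that $V$ is finite.

## IV. Risk-Limiting Dynamic Contract Design

### A. Reformulation

The curvature bound (4) alone would lead to memory of order $1/(\varepsilon S)$. To obtain the logarithm in (1), we modify $\psi_\alpha$ at a cash cost of $\varepsilon$. Under (B), set
$$A:=\varepsilon^{-1}\log(1+14\varepsilon/S)\ge1,$$
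and for $0<\alpha\le\alpha_N$ define
$$h_\alpha(x):=\sup_{\eta\ge0}e^{-A\eta}\big(1+\psi_\alpha'(x+\varepsilon-\eta)\big)-1,\qquad g_\alpha(x):=\psi_\alpha(\infty)-\int_x^\infty h_\alpha.$$
Under (M), simply take $g_\alpha:=\psi_\alpha$ and $h_\alpha:=\psi_\alpha'$. We omit $\alpha$ when it is fixed.

**Lemma 3.** *Under (B), the function $g$ is increasing and concave, $g'=h$, and*
$$\psi(x)\le g(x)\le\psi(x+\varepsilon).\tag{7}$$
*If $|d|\le D\le1/(4A)$, then*
$$g(x+d+4AD^2)\ge g(x)+h(x)d-4AD^2.\tag{8}$$

*Proof.* For $\eta\ge\varepsilon$, Bernoulli's inequality gives $e^{A\eta}\ge(1+2\alpha\varepsilon)^{\eta/\varepsilon}\ge1+2\alpha\eta$. By (4),
$$1+\psi'(x+\varepsilon-\eta)\le(1+\psi'(x+\varepsilon))(1+2\alpha\eta).$$
The supremum defining $h$ may therefore be restricted to $[0,\varepsilon]$. Thus $\psi'(x+\varepsilon)\le h(x)\le\psi'(x)$, and integration gives (7).

By its definition, $h$ is positive and nonincreasing, and
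$$1+h(x+\eta)\ge e^{-A\eta}(1+h(x))\qquad(\eta\ge0).$$
In particular, $h$ is continuous. For $\eta\le0$ the reverse inequality follows. Integrating in either case,
$$g(x+\eta)+\eta-g(x)\ge(1+h(x))\frac{1-e^{-A\eta}}A\ge(1+h(x))(\eta-A\eta^2)$$
whenever $|\eta|\le1/A$. Take $\eta=d+4AD^2$. Then $|\eta|\le2D$, so $\eta-A\eta^2\ge d$, which gives (8). ∎

The error in (8) does not contain the marginal utility $h(x)$, which can be of order $1/S$. The shift $4AD^2$ has absorbed that term.

### B. Decoupled Contract Design and Decentralized Control

Every control problem that we solve has the following form.

**Lemma 4.** *Let $s_t$ contain $w_t$ as a component, have a given initial value, and satisfy $s_{t+1}=F_t(s_t,\omega_t^0)$. Let $Z$ be a square-integrable function of $s_T$. Then $\mathbb E[ZX_i]$ is maximized over all admissible controls by a feedback law in $(t,s_t,x_t^i)$.*

*Proof.* Put $\zeta_t(s):=\mathbb E[Z\mid s_t=s]$. Since future shocks are independent of the past, $\mathbb E[ZX_i]=\mathbb E\sum_t\zeta_{t+1}(s_{t+1})R_i$. Define $\mathcal V_T:=0$ and
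$$\mathcal V_t(s,x):=\max_{u\in\mathcal U^i}\mathbb E\big[\zeta_{t+1}(s')R_i+\mathcal V_{t+1}(s',x')\big],\tag{9}$$
where $(s',x')$ is the next state. There are finitely many action sequences, so one square-integrable variable dominates $\sum_t|R_i|$ under all controls. The expectations are therefore almost surely finite at the states reached.

The accumulated weighted reward plus $\mathcal V_t(s_t,x_t^i)$ is a supermartingale under every admissible control. It is a martingale under the maximizing actions. ∎

We call this feedback law customer $i$'s *response* to $Z$. Ties are broken in a fixed order, so it is jointly Borel in any parameters of $F_t$ and $Z$.

Let $\gamma_k:=2/(k+k_0+1)$, with
$$\begin{aligned}
&m:=\lceil290A/\varepsilon\rceil,&&k_0:=\lceil72A\rceil,&&e_k:=36A\gamma_k^2&&\text{under (B)},\\
&m:=\lceil128\varepsilon^{-1}S^{-3/2}\rceil,&&k_0:=0,&&e_k:=0&&\text{under (M)}.
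\end{aligned}\tag{10}$$
An *$(\alpha,c)$-panel* is a sequence of $m$ simulated loads, called *replicas*. Starting from $Q_0:=1$, it is built as follows for $k=1,\dots,m$.

1. Set $Z_k:=h_\alpha(Q_{k-1}-c)$.
2. Draw a customer uniformly at random, together with a fresh copy of that customer's private shock sequence. Replica $k$ is this customer's load, driven by the real common shocks and the drawn private shocks, and operated by its response to $Z_k$. Denote its total surplus by $\tilde X_k$.
3. Set $Q_k:=(1-\gamma_k)Q_{k-1}+\gamma_k\tilde X_k+e_k$.

The draws are independent of the real system. The response in step 2 is computed with the first $k-1$ draws held fixed, and without knowledge of the new private shocks. Lemma 4 applies with $s_t$ consisting of $w_t$ and the states and accumulated surpluses of the first $k-1$ replicas.

Put $\beta_k:=(k+k_0)(k+k_0+1)$, and define the panel's average surplus by
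$$P:=\sum_{k=1}^m\pi_k\tilde X_k,\qquad\pi_k:=\frac{\beta_k-\beta_{k-1}}{\beta_m-\beta_0}.$$
The next lemma shows that the panel performs almost as well as the whole population under centralized control.

**Lemma 5.** *For an $(\alpha,c)$-panel with $\alpha\le\alpha_N$ and every admissible $u^*$,*
$$L_\alpha(P,c-2\varepsilon)\ge L_\alpha(X[u^*],c)-\varepsilon.$$

*Proof.* Write $X^*:=X[u^*]$. Conditionally on the first $k-1$ draws, the expectation of $Z_k\tilde X_k$ is the average over $i$ of the maximal value of $\mathbb E[Z_kX_i]$. Hence $\mathbb E[Z_k\tilde X_k]\ge\mathbb E[Z_kX^*]$.

Let $\Delta_k:=\mathbb E[g(X^*-c)]-\mathbb E[g(Q_k-c)]$. By concavity,
$$\mathbb E[Z_k(\tilde X_k-Q_{k-1})]\ge\mathbb E[Z_k(X^*-Q_{k-1})]\ge\Delta_{k-1}.\tag{11}$$
We will also use $\beta_k(1-\gamma_k)=\beta_{k-1}$, $\beta_k\gamma_k^2\le4$ and $\beta_m\ge m^2$.

Suppose first that (B) holds. Since $\gamma_k\le1/(36A)$, we have $e_k\le\gamma_k$, and induction gives $Q_k\in[-1,2]$. Apply (8) with $d=\gamma_k(\tilde X_k-Q_{k-1})$ and $D=3\gamma_k$, for which $4AD^2=e_k$. With (11), this gives
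$$\Delta_k\le(1-\gamma_k)\Delta_{k-1}+e_k.$$
Moreover, $\Delta_0\le0$ because $X^*\le1$. Multiplying by $\beta_k$ and summing yields $\Delta_m\le144A/m\le\varepsilon$. The same summation in step 3 gives
$$Q_m=P+\frac{\beta_0}{\beta_m}(1-P)+\frac1{\beta_m}\sum_k\beta_ke_k\le P+\frac{2k_0+144A}m\le P+\varepsilon,$$
where we used $k_0\le73A$. By (7),
$$\mathbb E[\psi(P-c+2\varepsilon)]\ge\mathbb E[g(Q_m-c)]\ge\mathbb E[\psi(X^*-c)]-\varepsilon.$$

Suppose now that (M) holds. Both $\tilde X_k$ and $Q_{k-1}$ have $L^2$ norm at most one. By (4) and (11),
$$\Delta_k\le(1-\gamma_k)\Delta_{k-1}+4\alpha\gamma_k^2.$$
Since $\beta_0=0$, we obtain $Q_m=P$ and $\Delta_m\le16\alpha/m\le\varepsilon$. The claim follows because $\psi$ is increasing. ∎

We also need to control the private fluctuations of the real population.

**Lemma 6.** *Suppose that $n\ge m$ and that $X_1,\dots,X_n$ are conditionally independent given $\mathcal G$. Let $B:=\mathbb E[X\mid\mathcal G]$. Then, for $\alpha\le\alpha_N$ and every $c$,*
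$$L_\alpha(X,c-2\varepsilon)\ge L_\alpha(B,c)-\varepsilon.$$

*Proof.* Write $X=B+\sum_id_i$, where $d_i:=(X_i-\mathbb E[X_i\mid\mathcal G])/n$.

Under (B), add the $d_i$ one at a time and apply (8) with $D=2/n$. Each linear term has mean zero by conditional independence. The total shift and the total error both equal $16A/n\le\varepsilon$. Thus $\mathbb E[g(X-c+\varepsilon)]\ge\mathbb E[g(B-c)]-\varepsilon$, and (7) completes the argument.

Under (M), we have $\mathbb E[(X-B)^2]\le1/n$. By (4), replacing $B$ by $X$ costs at most $\alpha/n\le\varepsilon$. ∎

**Theorem 1.** *Assume (B) or (M). Let $\theta>0$, $0<S\le1$ and $0<\varepsilon\le1$, and let $n\ge m$, with $m$ given by (10). Then there is a feasible $9\varepsilon$-optimal contract with the following properties.*

1. *Each controller is decentralized and stores only the states and accumulated surpluses of fewer than $m$ replicas.*
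2. *The compensation is (3), with $Y$ a function of the realized average surplus $X$.*

*Proof.* Choose $c\in[V-\varepsilon,V)$ and an admissible $u^*$ with $\Phi(X[u^*])>c$. Let $P_j$ be the average surplus of an $(\alpha_j,c)$-panel, and define the matrix
$$G_{jl}:=L_{\alpha_l}(P_j,c-2\varepsilon),\qquad1\le j,l\le N.$$
Lemmas 2 and 5 give $G_{jj}\ge-\varepsilon$.

We first find one mixture of panels that works for every price of variance. Given a probability vector $q$ on the columns, let $\bar\alpha:=\sum_lq_l\alpha_l$, and choose $j$ with $\alpha_j-\varepsilon/S\le\bar\alpha\le\alpha_j$. Since $\psi_\alpha$ is convex and nonincreasing in $\alpha$,
$$\sum_lq_lG_{jl}\ge L_{\bar\alpha}(P_j,c-2\varepsilon)\ge G_{jj}-\varepsilon\ge-2\varepsilon.$$
The minimax theorem for matrix games gives a probability vector $p$ with
$$\sum_jp_jG_{jl}\ge-2\varepsilon\qquad\text{for every }l.\tag{12}$$

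Controller $i$ uses its own seed to draw $j\sim p$, an index $k\sim\pi$, and the first $k-1$ replicas of an $(\alpha_j,c)$-panel. During the contract period it simulates those replicas and operates the real load by customer $i$'s response to $Z_k$.

The surpluses $X_i$ are then conditionally independent given $\mathcal G$. Given $j$, $k$ and the common shocks, a uniformly chosen real customer has the same surplus distribution as replica $k$ of the $j$th panel. Hence
$$B=\mathbb E[X\mid\mathcal G]=\sum_jp_j\,\mathbb E[P_j\mid\mathcal G].$$
Jensen's inequality and (12) give $L_{\alpha_l}(B,c-2\varepsilon)\ge-2\varepsilon$. By Lemma 6,
$$L_{\alpha_l}(X,c-4\varepsilon)\ge-3\varepsilon\qquad\text{for every }l.$$
Lemma 2 now supplies an allowed $Y$ with $U(X-Y)\ge c-8\varepsilon\ge V-9\varepsilon$. Lemma 1 turns it into the required contract. ∎

Replacing $\varepsilon$ by $\varepsilon/9$ gives an $\varepsilon$-optimal contract. The number of replicas is (1) under (B) and $O(\varepsilon^{-1}S^{-3/2})$ under (M), with absolute constants. For $K$-state loads, $\lceil m\log_2K\rceil$ bits suffice.

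*Remark 1.* The seeds can be fixed in advance when $n$ exceeds a polynomial in $1/\varepsilon$ and $1/S$. Indeed, $\mathbb E[(X-B)^2]\le1/n$, so the same bound holds conditionally on some values of the seeds. Since $|\psi_\alpha'(x)|\le1+2\alpha|x|$, this bound can replace Lemma 6 for such $n$.

The proof also gives an algorithm. We count arithmetic operations, random draws and evaluations of the scalar functions $y_\alpha,\psi_\alpha,h_\alpha$ at unit cost.

**Corollary 1.** *In Theorem 1, assume (B) and $K$-state loads. Suppose that $\Lambda$ bounds $T$ and the sizes of the common-state, shock and action sets. A randomized algorithm finds a feasible $O(\varepsilon)$-optimal contract, with probability at least $0.99$, in*
$$n\,\Lambda^{O(1)}(2K)^{O(m)}$$
*operations. For fixed $\varepsilon$ and $S$, this is linear in $n$ and polynomial in $\Lambda$ and $K$.*

*Proof.* Under (B), $V\in[-1,1]$, so we can try every $c\in\varepsilon\mathbb Z\cap[-1-\varepsilon,1]$. For each $c$, the construction needs the numbers $G_{jl}$, and then the numbers $H_j$, $v_j$ and $\mathbb E[Y_j]$ of Lemma 2. In total these are $O(\varepsilon^{-3})$ expectations of variables bounded by $O(1/S)$.

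By Hoeffding's inequality, a number of simulations polynomial in $1/(\varepsilon S)$ estimates all of them within $\varepsilon S$, with probability at least $0.99$. Each simulation solves at most $nm$ recursions (9), each with at most $\Lambda K^m$ states per stage. Since $1/(\varepsilon S)\le2^{O(m)}$, the cost is as stated.

Using the estimated matrix loses at most $2\varepsilon$ in (12). In (6), use lower estimates of $H_j$ and upper estimates of $v_j$. This preserves the variance constraints and weakens the bound on (6) by at most $2\varepsilon S(1+\alpha_N)\le16\varepsilon$. Centering with a lower estimate of the mean preserves participation and costs at most $2\varepsilon$. Each $c$ therefore yields a feasible contract with a valid lower bound on its objective. Return the one with the largest bound. ∎

### C. Necessary Memory

In the following examples, half the customers have *passive* loads, which record one bit of an early common shock. The other half have *flexible* loads, which must later hedge the resulting exposure. There are no private shocks.

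We use two standard facts. First, Jensen's inequality shows that every bounded $Z\ge0$ with mean one satisfies
$$U(P)\le\mathbb E[ZP]+\frac{\mathbb E[Z\log Z]}{n\theta}\tag{13}$$
for integrable $P$. Here $\mathbb E[Z\log Z]\le\operatorname{Var}[Z]$, because $\log z\le z-1$. The second fact is the following.

**Lemma 7.** *Let $\mathbf v_1,\dots,\mathbf v_q$ be independent and uniform on $\mathbb F_2^\ell$, where $\ell\ge2$, and let $a$ be an independent uniform index. Let $z$ be an $M$-bit function of these vectors and independent seeds. If $M\le q\ell/4$, any guess of $\mathbf v_a$ from $z$, $a$ and the seeds is correct with probability at most $3/4$.*

*Proof.* Fix the seeds. Independence gives $\sum_a\mathrm I(\mathbf v_a;z)\le M$, with mutual information measured in bits. By Fano's inequality, the success probability for index $a$ is at most $(\mathrm I(\mathbf v_a;z)+1)/\ell$. Average over $a$. ∎

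**Theorem 2.** *Let $\theta>0$, $0<S\le1/16$ and $0<\varepsilon\le10^{-5}$. For arbitrarily large $n$, there is a three-stage instance with two-state loads, satisfying (B) and $S_i=S$, in which no contract whose controllers have at most*
$$10^{-6}\,\varepsilon^{-2}\log(1+\varepsilon/S)$$
*bits is $\varepsilon$-optimal.*

*Proof.* Set
$$\ell:=2+\lfloor\log_2(1+\varepsilon/S)\rfloor,\qquad\kappa:=2^{-\ell},\qquad q:=\Big\lfloor\frac1{10^5\varepsilon(S+\varepsilon)}\Big\rfloor\ge1.$$
For $z=\varepsilon/S$, we have $\ell\ge1+\log(1+z)\ge(1+1/z)\log(1+z)$. The stated number of bits is therefore at most $q\ell/4$.

Choose $\nu\le1/2$ with $\nu(1-\nu)=4S$, so that $\nu\le8S$. For independent uniform signs $\sigma_j$, let $\mu:=\mathbb E|\sigma_1+\dots+\sigma_q|/q$. The sum has second moment $q$ and fourth moment at most $3q^2$. Hölder's inequality gives $\mu\ge(3q)^{-1/2}$.

*The instance.* Divide the $n/2$ passive loads equally among the types $(\sigma,\rho)\in\{\pm1\}^q\times\mathbb F_2^\ell$. Flexible loads have a single state and action set $\mathbb F_2^\ell$.

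- At stage 0, the common shock is a uniform $(\mathbf v_1,\dots,\mathbf v_q)$. It is not retained in $w_1$. A passive load moves to, and stays in, the state
$$x^i=\operatorname{sign}\Big(\sum_j\sigma_j(-1)^{\rho\cdot\mathbf v_j}\Big),\qquad\operatorname{sign}(0):=1.$$
- At stage 1, the common shock is a uniform index $a$, and $w_2=a$.
- At stage 2, the flexible loads choose their actions $u^i$. The common shock then consists of a uniform $\mathbf v'\in\mathbb F_2^\ell$ and an independent Bernoulli variable $\chi$ with mean $\nu$.

All surplus is earned at stage 2:
$$X_i=-\frac{\chi-\nu}2+\begin{cases}-\frac12x^i\sigma_a(-1)^{\rho\cdot\mathbf v'}&\text{for a passive load},\\[2pt]\frac\mu2\mathbf 1\{u^i=\mathbf v'\}&\text{for a flexible load}.\end{cases}$$
Thus (B) holds.

For fixed $\rho$, the signs $\sigma_j(-1)^{\rho\cdot\mathbf v_j}$ are uniform as $\sigma$ varies. By symmetry, the average over $\sigma$ of $x^i\sigma_a(-1)^{\rho\cdot\mathbf v'}$ is $\mu(-1)^{\rho\cdot(\mathbf v_a+\mathbf v')}$. Averaging over $\rho$ gives $\mu I$, where $I:=\mathbf 1\{\mathbf v'=\mathbf v_a\}$. If $F$ is the fraction of flexible loads with $u^i=\mathbf v'$, then
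$$X=-\frac{\chi-\nu}2+\frac\mu4(F-I).$$
With unrestricted memory, every flexible load can choose $\mathbf v_a$. Then $X$ has mean zero and variance $S$, so $V\ge0$.

*Limited memory.* For any controls, $(F,I)$ is independent of $\chi$, and $\mathbb E[F]=\mathbb E[I]=\kappa$. Under the memory limit, Lemma 7 gives $\mathbb E[FI]\le3\kappa/4$. For $0\le\eta\le1/2$, consider the probability density
$$Z:=1+\frac{\chi-\nu}{2\nu}+\eta\Big(\frac I\kappa-1\Big).$$
It satisfies
$$\mathbb E[ZX]\le-\frac{1-\nu}4-\frac{\eta\mu}{16},\qquad\operatorname{Var}[Z]\le\frac{1-\nu}{4\nu}+\frac{\eta^2}\kappa.$$
For every allowed $Y$, the Cauchy–Schwarz inequality gives
$$-\mathbb E[ZY]\le\sqrt{S\operatorname{Var}[Z]}\le\frac{1-\nu}4+\frac{\nu\eta^2}{2\kappa}.$$
Choose $\eta:=\min\{1/2,\mu\kappa/(16\nu)\}$. By (13),
$$\Phi(X)\le-\min\Big\{\frac\mu{64},\frac{\mu^2\kappa}{512\nu}\Big\}+\frac{\operatorname{Var}[Z]}{n\theta}.$$

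Since $q\le10^{-5}\varepsilon^{-2}$, we have $\mu/64>2\varepsilon$. Since $\kappa\ge S/(4(S+\varepsilon))$, we also have
$$\frac{\mu^2\kappa}{512\nu}\ge\frac1{49152\,q(S+\varepsilon)}>2\varepsilon.$$
Finally, $Z$ does not depend on $n$. Hence $\Phi(X)<V-\varepsilon$ for all sufficiently large multiples $n$ of $2^{q+\ell+1}$. ∎

In this example the event $\chi=1$ uses up the customers' risk shares, so that even a small hedging error is expensive. Theorems 1 and 2 together give the sharp order.

**Corollary 2.** *Fix $\theta>0$. Let $M^*(\varepsilon,S)$ be the least number of bits that suffices for $\varepsilon$-optimality in all sufficiently large populations of two-state loads satisfying (B), with aggregate risk share $S$. For $0<\varepsilon\le10^{-5}$ and $0<S\le1/16$,*
$$M^*(\varepsilon,S)=\Theta\big(\varepsilon^{-2}\log(1+\varepsilon/S)\big),$$
*with absolute constants.*

Without risk sharing, there is no bound independent of $n$.

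**Theorem 3.** *Let $\theta>0$ and $S=0$. For every sufficiently large even $n$, there is a two-stage instance with two-state loads satisfying (B) in which no contract whose controllers have at most $\min\{1,\theta\}n/256$ bits is $\frac1{32}$-optimal.*

*Proof.* Let $\ell:=\lfloor\min\{1,\theta\}n/32\rfloor\ge2$. The stated number of bits is at most $\ell/4$.

By Hoeffding's inequality, at most a fraction $e^{-n/16}$ of $\{\pm1\}^{n/2}$ has normalized inner product greater than $1/2$ with a given vector. Greedy selection therefore gives codewords $E(\mathbf v)$, indexed by $\mathbf v\in\mathbb F_2^\ell$, whose pairwise normalized inner products are at most $1/2$.

At stage 0, the common shock is a uniform $\mathbf v$, and passive load $i$ stores $E(\mathbf v)_i$. The common state is constant. At stage 1, the flexible loads act, and the common shock is an independent uniform $\mathbf v'$. Passive load $i$ earns $-E(\mathbf v)_iE(\mathbf v')_i$, and flexible load $i$ earns $\frac12\mathbf 1\{u^i=\mathbf v'\}$.

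The choice $u^i=\mathbf v$ ensures $X\ge-1/4$, so $V\ge-1/4$. Under the memory limit, Lemma 7 with $q=1$ gives
$$\mathbb E[X\mid\mathbf v'=\mathbf v]\le-\frac12+\frac3{16}=-\frac5{16}.$$
Apply (13) with $Z=2^\ell\mathbf 1\{\mathbf v'=\mathbf v\}$. Since $S=0$,
$$\Phi(X)=U(X)\le-\frac5{16}+\frac{\ell\log2}{n\theta}<-\frac14-\frac1{32}.\qquad∎$$

## V. Application to Direct Load Control in Real-Time Markets

In the model of [1], the log-price $w_t$ is an Ornstein–Uhlenbeck process with bounded coefficients, driven by a Brownian motion $W^0$. On a fixed interval $[0,T]$, load $i$ follows $dx_t^i=f_i(t,x_t^i,u_t^i)\,dt$, with actions in a compact set $\mathcal U^i\subset\mathbb R$. Tariff payments cancel in the surplus, leaving
$$X_i=\int_0^T\big[e^{w_t}(p_i(t)-l_i(t)-u_t^i)+r_i(x_t^i,u_t^i)\big]dt-\int_0^Te^{w_t}\tilde\sigma_i(t)\,dW_t^i.$$
Here $p_i$ is procured power, $l_i$ is the forecast of other consumption, $r_i$ is comfort, and the Brownian motions are independent.

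We assume that $p_i$, $l_i$, $\tilde\sigma_i$, the initial states and the action sets are bounded uniformly in $i$. We also assume that $f_i$ and $r_i$ are continuous with linear growth in $x$, and that $f_i$ is Lipschitz in $x$, again with uniform constants.

The load states are then uniformly bounded. The moments of the lognormal price and the Burkholder–Davis–Gundy inequality bound $\mathbb E[X_i^4]$ uniformly in $i$ and in the control. Thus (M) holds in a monetary unit independent of $n$, and we measure $\varepsilon$ and $S$ accordingly.

**Corollary 3.** *Under these assumptions, let $\theta>0$ and $\varepsilon,S\in(0,1]$. There is $m=O(\varepsilon^{-1}S^{-3/2})$ such that every population with $n\ge m$ has a feasible contract that is $\varepsilon$-optimal among all centralized continuous-time contracts. Its controllers are decentralized and privately randomized, act on a sufficiently fine time grid, and use at most $2m$ real state variables each. Its compensation uses the aggregate surplus as in (3).*

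*Proof.* Lemmas 1 and 2 apply unchanged in continuous time. Let $V_c$ be the supremum of $\Phi(X[u])$ over progressively measurable controls. Choose $u^*$ with $\Phi(X[u^*])>c:=V_c-\varepsilon$. Then $L_{\alpha_j}(X[u^*],c)\ge0$ for all $j$.

Adapted step processes on uniform grids are dense among square-integrable progressively measurable processes. Rounding their values to finite nets of the sets $\mathcal U^i$ gives step controls that converge to $u^*$ in $dt\otimes d\mathbb P$-measure. By Gronwall's inequality and dominated convergence, their surpluses converge in $L^2$.

Since $\psi_\alpha'$ has linear growth, one of these controls satisfies $L_{\alpha_j}(X,c)\ge-\varepsilon$ for all $j$. By Lemma 2, the problem restricted to its grid and finite action sets has value at least $V_c-3\varepsilon$.

This restricted problem is an instance of Section II, with the Brownian increment paths on each interval as shocks. Theorem 1 gives a $12\varepsilon$-optimal contract, and we rescale $\varepsilon$. Each controller uses $w_t$, its own $x_t^i$, and two real variables for each of at most $m-1$ replicas. ∎

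The replicas depend on the common shock only through the price path. The price is therefore the only signal that must be broadcast during the contract period, as in [1]. The benchmark in Corollary 3 includes every contract allowed in [1].

If $\tilde\sigma_i\equiv0$ and the seeds are fixed as in Remark 1, our contract depends only on $W^0$ and belongs to the class of [1] itself. Otherwise its compensation pools the customers' forecast errors or seeds, which that class does not allow.

## VI. Conclusions

For bounded surpluses, any positive aggregate risk share $S\le1$ allows a large heterogeneous population to be controlled near-optimally with $O(\varepsilon^{-2}\log(1+\varepsilon/S))$ simulated loads per controller. For small $\varepsilon$ and $S$, this order cannot be improved, even for two-state loads. With no risk sharing, the necessary memory can grow linearly in the population. Risk shares therefore govern the complexity of the control policy as well as the allocation of risk.

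The constants are large and have not been optimized, and we report no numerical experiments. Two questions remain open: the memory needed for linear thermostat models in particular, and the corresponding bound when compensation may use only the price and the customer's own meter.
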